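\documentclass[english]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Real-time satisficing measures and the memory needed for ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which risk indices can be assessed and ranked in real time. An online procedure reads $n$ observations once, in arbitrary order, and must return the sample value of the index up to a small error. We consider law-invariant indices that are continuous in the probabilities of any finite set of outcomes. In the worst case over such sets and over accuracies, the least memory is $d\log_2 n+O(1)$ bits, where $d$ is the least number of expectations that determine the index. We then find the measures with $d<\infty$. Among coherent risk measures there is only the mean. Among coherent satisficing measures they are exactly the functions of the mean and finitely many generalized partial moments of the target violation. Here $d\geq2$, equality characterizes ratios of the Omega, Sortino and Kappa type, and ranking $I$ outcomes takes $Id\log_2 n+O(1)$ bits. Finally, at accuracy $\epsilon$ on $[0,1]$, every $L^1$-Lipschitz coherent risk measure other than the mean needs $\Omega(\epsilon^{-1/3})$ registers of $\log_2 n$ bits. The exponent $1/3$ is optimal.

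\medskip\noindent
\emph{Keywords:} Risk measure; Satisficing measure; Ranking; Streaming algorithm; Partial moments
\end{abstract}

\section{Introduction}

Monitoring a system is a continuing task. Measurements arrive one at a time, conditions drift, and the ranking of hazards has to be refreshed without returning to the old data. Huang (2018) proposes to rank hazards by a satisficing measure, which summarizes in one number how well a random outcome meets its target. That paper computes the index in two ways: by sample average approximation (SAA) on a stored batch, and by a stochastic approximation recursion with four real variables. It regards the first as the more general method and motivates the second by dynamic environments. This leaves a basic question. For which measures can a recursion of fixed size reproduce the batch assessment and the batch ranking when the data need not be stationary?

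Coherent risk measures were introduced by Artzner et al. (1999), and Kusuoka (2001) represented the law-invariant ones through Conditional value-at-risk (CVaR). For independent and identically distributed (i.i.d.) data, the error of the batch estimate is studied by Bartl and Tangpi (2023) and Kania (2026). Bardou et al. (2009) estimate CVaR by a recursion that learns the relevant quantile as it goes. Elicitation theory (Ziegel 2016; Frongillo and Kash 2021) counts the parameters needed to obtain a measure by minimizing an expected score. That count is two for CVaR, but it does not say what must be remembered when later data move the quantile.

Satisficing measures (Brown and Sim 2009) and the closely related acceptability indices (Cherny and Madan 2009) fix a target instead of a risk tolerance. Examples are given by the buffered probability of exceedance (Mafusalov and Uryasev 2018), the gain-loss or Omega ratio (Bernardo and Ledoit 2000), and the Sortino and Kappa ratios (Kaplan and Knowles 2004). The last three can plainly be updated from two running sums. We prove a converse.

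Memory is the subject of the streaming literature. When deletions are allowed, streaming algorithms can be replaced by linear sketches under suitable conditions (Li et al. 2014), and Kallaugher and Price (2020) show that such conditions matter. For streams without deletions, Wang (2024) proved that approximating the frequencies of $d+1$ symbols deterministically needs order $n^d$ states. All our lower bounds use his counting argument. Andoni et al. (2020) showed that order $\epsilon^{-1/2}$ space is what it takes to summarize all averages of hinge functions on an interval. Pasteczka (2021) studies means that have an exact online recursion. We know of no earlier classification of risk or satisficing measures by their memory.

The paper makes three contributions. Throughout, measures are law invariant and satisfy the continuity condition in Assumption \ref{ass}. A \emph{register} is $\log_2 n$ bits.
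\begin{enumerate}
\item We find the exact number of registers that suffices for all finite outcome sets and all accuracies. It is the least number $d$ of expectations that determine the measure (Theorem \ref{thm:assess}). Ranking $I$ outcomes by a coherent satisficing measure takes exactly $Id$ registers (Theorem \ref{thm:rank}).
\item We classify the measures with $d<\infty$ among convex risk measures, coherent risk measures and coherent satisficing measures (Theorems \ref{thm:risk} and \ref{thm:sat}). Coherent risk measures collapse to the mean, while coherent satisficing measures form a rich family built from partial moments. Thus fixing a target is what makes coherent, risk-averse assessment possible in real time. The particular model of Huang (2018) is either constant or has $d=\infty$ (Proposition \ref{prop:oce}).
\item We quantify the collapse. At accuracy $\epsilon$ on $[0,1]$, every $L^1$-Lipschitz coherent risk measure other than the mean needs between order $\epsilon^{-1/3}$ and order $\epsilon^{-1/2}$ registers. Both exponents occur (Theorem \ref{thm:gap}).
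\end{enumerate}
The lower bounds concern data in arbitrary order. They hold for deterministic procedures and for randomized procedures with exponentially small failure probability. They do not exclude recursions that are merely consistent on i.i.d.\ data.

Section 2 recalls the axioms and Section 3 sets up the model. Section 4 determines the memory for assessment and ranking. Section 5 gives the classification, Section 6 treats a fixed accuracy, and Section 7 concludes. The longer proofs are in the appendices.

\section{Preliminaries}

Random variables are bounded losses on $\Omega=(0,1)$ with Lebesgue measure. All functionals are law invariant, so we also regard them as functions of laws. We write $x_+=\max\{x,0\}$.

\subsection{Risk measure}

We use the following properties of a real-valued functional $\rho$.

(A1) Monotonicity: $X\leq Y$ implies $\rho(X)\leq\rho(Y)$.

(A2) Cash additivity: $\rho(X+c)=\rho(X)+c$ for $c\in\R$.

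(A3) Convexity: $\rho(\lambda X+(1-\lambda)Y)\leq\lambda\rho(X)+(1-\lambda)\rho(Y)$ for $0\leq\lambda\leq1$.

(A4) Positive homogeneity: $\rho(sX)=s\rho(X)$ for $s>0$.

\noindent
A \emph{convex} risk measure satisfies (A1)--(A3), and a \emph{coherent} one satisfies (A1)--(A4). We call $\rho$ \emph{Lipschitz} if $|\rho(X)-\rho(Y)|\leq L\,\E|X-Y|$ for some $L$.

For a law $P$, let $q_P$ be its nonincreasing quantile function and put $H_P(y)=\int(x-y)_+\,dP(x)$. The formula of Rockafellar and Uryasev (2000) reads
\begin{equation}\label{eq:RU}
\Lambda_P(\alpha):=\int_0^\alpha q_P(u)\,du=\min_{\eta}\{\alpha\eta+H_P(\eta)\},\qquad0<\alpha<1,
\end{equation}
with the minimum attained at $\eta=q_P(\alpha)$.

We also need the standard dual representation (Kusuoka 2001; F\"ollmer and Schied 2016, Chapter 4). A Lipschitz coherent risk measure satisfies $\rho(X)=\max_{\zeta\in\mathcal Z}\E[\zeta X]$, where $\mathcal Z$ is a convex, weak$^*$ compact, rearrangement-invariant set of probability densities bounded by $L$. Hence $\rho(P)$ is the maximum, over nonincreasing $\zeta\in\mathcal Z$, of
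\begin{equation}\label{eq:spec}
\int_0^1\zeta\,q_P=\zeta(1-)\int x\,dP+\int_{(0,1)}\Lambda_P(\alpha)\,\nu(d\alpha),\qquad\nu=-d\zeta .
\end{equation}
The measure is \emph{spectral} if one $\zeta$ serves for all $P$, as for CVaR. Since $\zeta(1-)+\nu((0,1))\leq L$, laws on $[0,1]$ satisfy
\begin{equation}\label{eq:stoploss}
|\rho(P)-\rho(Q)|\leq L\sup_{0\leq y\leq1}|H_P(y)-H_Q(y)| .
\end{equation}

\subsection{Target-based measure}

For satisficing measures the target is already subtracted from the loss, so $X>0$ is a violation.

\begin{defn}
A \emph{coherent satisficing measure} is a functional $\mu$ with values in $[0,1]$ such that:
\begin{itemize}
\item $\mu(X)=1$ if $X\leq0$, and $\mu(X)=0$ if $X>0$;
\item $X\leq Y$ implies $\mu(X)\geq\mu(Y)$;
\item $\mu(\lambda X+(1-\lambda)Y)\geq\min\{\mu(X),\mu(Y)\}$ for $0\leq\lambda\leq1$;
\item $\mu(sX)=\mu(X)$ for $s>0$.
\end{itemize}
\end{defn}

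Brown and Sim (2009) also require gain continuity, which we do not use.

Let $E$ be the set of possible outcomes. We take $E=\R$ for risk measures and $E=\R\setminus\{0\}$ for satisficing measures, which jump at an outcome lying exactly on target. Let $\mathcal P(E)$ be the set of finitely supported laws on $E$, and let $\Delta(A)$ be the simplex of laws on a finite set $A$. The letter $T$ denotes a real functional on $\mathcal P(E)$, such as $\rho$ or $\mu$.

\begin{assumption}\label{ass}
$T$ is continuous on $\Delta(A)$ for every finite $A\subset E$.
\end{assumption}

This excludes the essential supremum and value-at-risk. It holds for all Lipschitz risk measures and for the entropic risk measure. No differentiability is assumed.

\section{Model}

An \emph{online procedure} with $W$ states reads $x_1,\dots,x_n$. It starts from a fixed state, updates $s_t=U_t(s_{t-1},x_t)$ within a set of $W$ states, and outputs a function of $s_n$. The maps $U_t$ are arbitrary and may depend on $n$. The memory is $\log_2W$ bits. A \emph{randomized} procedure is a probability mixture of such procedures. A recursion with a fixed number of variables, each kept to $O(\log n)$ bits, has $W=n^{O(1)}$.

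Fix a finite $A\subset E$, an accuracy $\epsilon>0$ and a failure probability $\delta\in[0,1/e]$. There are two tasks.
\begin{itemize}
\item \emph{Assessment.} The observations lie in $A$. The output must be within $\epsilon$ of the SAA value $T(P_n)$, where $P_n$ is the empirical law.
\item \emph{Ranking.} The observations lie in $A^I$ with $I\geq2$, and have empirical marginals $P_n^1,\dots,P_n^I$. The output is an ordering that places $i$ before $j$ whenever $T(P_n^i)>T(P_n^j)+\epsilon$.
\end{itemize}
Let $W_{\rm as}$ and $W_{\rm rk}$ be the least numbers of states with which these tasks can be done, for every input sequence, with probability at least $1-\delta$. The case $\delta=0$ is the deterministic one. Put
\[
\ell=\min\{n,\log(1/\delta)\}.
\]

\begin{defn}
The \emph{moment dimension} $d(T)$ is the least $d$ for which there are maps $f:E\to\R^d$ and $F$ with
\begin{equation}\label{eq:rep}
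T(P)=F\Bigl(\int f\,dP\Bigr),\qquad P\in\mathcal P(E).
\end{equation}
No regularity of $f$ or $F$ is required. If no such $d$ exists, $d(T)=\infty$.
\end{defn}

Let $\mathcal M$ be the space of finitely supported signed measures on $E$ with total mass zero. Let $\mathcal N$ consist of those $v\in\mathcal M$ for which $T(P+tv)=T(P)$ whenever $t\in\R$ and both $P$ and $P+tv$ lie in $\mathcal P(E)$.

\begin{lem}\label{lem:null}
Under Assumption \ref{ass}, $\mathcal N$ is a linear space and $d(T)=\dim\mathcal M/\mathcal N$. If $d=d(T)<\infty$, we can choose $f$ in (\ref{eq:rep}) so that $v\mapsto\int f\,dv$ maps $\mathcal M$ onto $\R^d$ with kernel $\mathcal N$. Then $K=\operatorname{conv}f(E)$ has nonempty interior, and $F$ is continuous on $\operatorname{int}K$ and on $\operatorname{conv}f(A)$ for every finite $A$.
\end{lem}

\begin{proof}
Let $v,w\in\mathcal N$, let $P$ and $P+t(v+w)$ be laws, and let $A$ contain all the supports. By mixing with the uniform law on $A$ and using continuity, we may assume that both laws are interior to $\Delta(A)$. They are then joined within $\Delta(A)$ by small alternating steps along $v$ and $w$. So $v+w\in\mathcal N$.

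If (\ref{eq:rep}) holds, the kernel of $v\mapsto\int f\,dv$ lies in $\mathcal N$. Conversely, let $\pi$ map $\mathcal M$ linearly onto $\R^d$ with kernel $\mathcal N$, fix $x_0\in E$, and put $f(x)=\pi(\delta_x-\delta_{x_0})$. Laws with the same integral of $f$ differ by an element of $\mathcal N$, so (\ref{eq:rep}) holds. As $\pi$ is onto, $K$ has nonempty interior. Compactness of $\Delta(A)$ gives continuity of $F$ on $\operatorname{conv}f(A)$, and each interior point of $K$ is interior to one such set.
\end{proof}

\begin{example}\label{ex:kappa}
For $b\geq0$ and $q\geq1$ define
\[
\kappa_{b,q}(X)=\frac{-\E[X+bX_+]}{(\E X_+^q)^{1/q}},
\]
with value $+\infty$ when $X_+=0$. For $b=0$ this is the Kappa ratio. It is the Sortino ratio when $q=2$, and the Omega ratio minus one when $q=1$. Let $\Phi:[-\infty,\infty]\to[0,1]$ be continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(\infty)=1$. For $0<r<\infty$, the condition $\kappa_{b,q}(X)\geq r$ is equivalent to $\E[X+bX_+]+r\|X_+\|_q\leq0$, and the left side is monotone and sublinear. Hence $\Phi(\kappa_{b,q})$ is a coherent satisficing measure. It satisfies Assumption \ref{ass} and has moment dimension at most two.
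\end{example}

\begin{example}
The model of Huang (2018) is
\[
\mu_\phi(X)=\sup\Bigl\{1-\alpha:\ \alpha\in(0,1],\ \inf_\eta\bigl\{\eta+\alpha^{-1}\E\phi^*(X-\eta)\bigr\}\leq0\Bigr\},
\]
where we set $\sup\emptyset=0$. Here $\phi^*$ is the conjugate of a divergence function. It is convex and nondecreasing, with $\phi^*(0)=0$ and $\phi^*(s)\geq s$, and we take it to be finite. The choice $\phi^*(s)=s_+$ gives the CVaR satisficing measure.
\end{example}

\begin{prop}\label{prop:oce}
If $\phi^*$ takes a negative value, then $\mu_\phi\equiv1$. Otherwise $\mu_\phi$ satisfies Assumption \ref{ass} and $d(\mu_\phi)=\infty$.
\end{prop}

\begin{proof}
In the first case $\E\phi^*(X-\eta)<0$ for large $\eta$, so all small $\alpha$ are feasible.

In the second case $\phi^*=0$ on $(-\infty,0]$. For $\alpha<1$ the infimum over $\eta$ is attained, and $\eta\geq0$ gives a positive value if $X$ has a positive outcome. Hence, on $\mathcal P(E)$,
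\[
\mu_\phi(X)=\Bigl(1-\inf_{t>0}h(t)/t\Bigr)_+,\qquad h(t)=\E\phi^*(X+t).
\]
Uniformly on $\Delta(A)$, the ratio $h(t)/t$ is nonincreasing for small $t$, and it is at least $1-\max_A|x|/t$. So $\mu_\phi$ is a uniform limit of the continuous functions obtained by restricting $t$ to compact intervals.

Choose $t_0>0$ such that the right derivative of $\phi^*$ at $1+t_0$ is at most $1/(2t_0)$, and let $J=[-t_0,-t_0/2]$. For $-t\in J$ and $P\in\mathcal P(J)$, consider
\[
Z=pP+p\delta_1+(1-2p)\delta_{-t}.
\]
For this law $t\,h'(t-)\leq p\leq h(t)$. If $p$ is a small enough constant, we also have $h(t)/t<1-2p\leq h'(t+)$. Thus $h(t)/t$ is a subgradient of $h$ at $t$, so $t$ minimizes the ratio and
\[
\mu_\phi(Z)=1-\frac pt\Bigl[\int\phi^*(x+t)\,dP+\phi^*(1+t)\Bigr].
\]
Every $v\in\mathcal N$ supported in $J$ therefore has $\int\phi^*(x+t)\,dv=0$ for all $-t\in J$. If $v\neq0$, this fails when $-t$ is the second largest point of its support. So $\mathcal M/\mathcal N$ is infinite dimensional.
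\end{proof}

\section{Online assessment and ranking}

\subsection{Algorithm}

When $d(T)<\infty$, the natural procedure keeps the sums of $f$. For ranking we run one copy for each outcome and sort the results. We will show that no procedure has a smaller order of states.

\begin{algorithm}[H]
\textbf{Input:} $f$ from Lemma \ref{lem:null}; a finite set $A$; a mesh $\theta>0$; a sample size $N$.

\textbf{Step 1.} If $\ell=n$, select every time $1,\dots,n$. Otherwise select $N$ times uniformly with replacement.

\textbf{Step 2.} At each selected time, counted with multiplicity, round the coordinates of $f(x_t)$ to multiples of $\theta$ and add them to $d$ running sums.

\textbf{Step 3.} Let $u$ be the vector of averages. Return $T(Q)$, where $Q\in\Delta(A)$ minimizes $\|\int f\,dQ-u\|_\infty$.
\caption{Running moments}
\end{algorithm}

\subsection{Main results}

In the next two theorems, the constants do not depend on $n$ or $\delta$.

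\begin{thm}\label{thm:assess}
Let $T$ satisfy Assumption \ref{ass} and let $d\geq1$ be an integer.

(i) If $d(T)=d$, then for every finite $A\subset E$ and $\epsilon>0$ there is $C$ with $W_{\rm as}\leq C\ell^d$.

(ii) If $d(T)\geq d$, there are a finite $A\subset E$ and $\epsilon,c>0$ with $W_{\rm as}\geq c\,\ell^d$.
\end{thm}

\begin{proof}
For (i), use uniform continuity to choose $\theta$ so that $F$ varies by at most $\epsilon$ between points of $\operatorname{conv}f(A)$ at distance at most $4\theta$. Algorithm 1 is then correct if $\|u-\int f\,dP_n\|_\infty\leq2\theta$. This always holds when every time is selected. Otherwise, by Hoeffding's inequality, it holds with probability $1-\delta$ for some $N=O(\ell)$. Each sum takes $O(\ell)$ values. For (ii), see Appendix I.
\end{proof}

\begin{thm}\label{thm:rank}
Let $T$ satisfy Assumption \ref{ass}, and let $I\geq2$ and $d\geq1$ be integers.

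(i) If $d(T)=d$, then for every finite $A\subset E$ and $\epsilon>0$ there is $C$ with $W_{\rm rk}\leq C\ell^{Id}$.

(ii) If $d(T)\geq d$, there are $A$ and $\epsilon,c>0$ with $W_{\rm rk}\geq c\,\ell^{(I-1)d}$.

(iii) If $T$ is a coherent satisficing measure and $d(T)=d$, there are $A$ and $\epsilon,c>0$ with $W_{\rm rk}\geq c\,\ell^{Id}$.
\end{thm}

\begin{proof}
For (i), apply Theorem \ref{thm:assess}(i) to each outcome with $\epsilon/2$ and $\delta/I$. For (ii) and (iii), see Appendix I.
\end{proof}

Bound (ii) is attained by the mean, for which $I-1$ running differences suffice. Part (iii) shows that a coherent satisficing measure allows no such saving. If $d(T)=\infty$, no fixed number of registers can rank even two outcomes for all $A$ and $\epsilon$.

The lower bounds have two statistical readings. First, let the observations be independent with arbitrary time-varying laws, and let the goal be to evaluate $T$ at their average law. Point masses are allowed, so the bounds apply. In particular, failure probability $e^{-an}$ for any fixed $a>0$ costs as many registers as no failure at all. Second, let the data be i.i.d.\ uniform on $A$. A procedure that misses the SAA value by more than $\epsilon$ with probability below $|A|^{-n}$ has a deterministic realization that is correct on all sequences. So the deterministic bound applies to it as well.

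\section{Measures of finite moment dimension}

By Section 4, a fixed number of registers suffices exactly when $d(T)<\infty$. To classify these measures, take $f$ as in Lemma \ref{lem:null} and define
\[
V=\operatorname{span}\{1,f_1,\dots,f_d\}=\Bigl\{g:E\to\R:\ \int g\,dv=0\text{ for all }v\in\mathcal N\Bigr\}.
\]
The second description shows that $V$ inherits the symmetries of $T$. It is translation invariant under (A2), and dilation invariant under (A4) or scale invariance. The next lemma supplies the shape of its elements. They play the role of the local utility functions of Machina (1982), but we obtain them without derivatives.

\begin{lem}\label{lem:shape}
Let $T$ be a convex risk measure or a coherent satisficing measure. If Assumption \ref{ass} holds and $d(T)<\infty$, then $V$ is spanned by restrictions to $E$ of nondecreasing convex functions on $\R$.
\end{lem}

In the following theorems, representations are asserted on $\mathcal P(E)$, the exponents $z$ are complex, and $j$ is a nonnegative integer.

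\begin{thm}\label{thm:risk}
Let $\rho$ be a convex risk measure satisfying Assumption \ref{ass}.

(i) $d(\rho)<\infty$ if and only if $\rho$ is a function of $\E X$ and finitely many moments $\E[X^je^{zX}]$ with $\operatorname{Re}z>0$.

(ii) If $\rho$ is coherent, then $d(\rho)<\infty$ if and only if $\rho(X)=\E X$.
\end{thm}

\begin{thm}\label{thm:sat}
Let $\mu$ be a coherent satisficing measure satisfying Assumption \ref{ass}.

(i) $d(\mu)<\infty$ if and only if $\mu$ is a function of $\E X$, $\E X_+$ and finitely many partial moments
\[
\E\bigl[X^z(\log X)^j;\,X>0\bigr],\qquad\operatorname{Re}z>1 .
\]

(ii) Always $d(\mu)\geq2$. Equality holds if and only if $\mu$ is a nondecreasing function of $\kappa_{b,q}$ for some $b\geq0$ and $q\geq1$.
\end{thm}

\begin{proof}
See Appendix II for the lemma and both theorems.
\end{proof}

Theorem \ref{thm:sat} gives a simple necessary condition for real-time use. The measure may be averse to the dispersion of violations, but it must be neutral to dispersion among the outcomes that meet the target.

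\section{Risk measures at a fixed accuracy}

For a risk measure $\rho$, define the number of registers at accuracy $\epsilon$ by
\[
r_\rho(\epsilon)=\sup_{A\subset[0,1]\text{ finite}}\ \limsup_{n\to\infty}\frac{\log W_{\rm as}}{\log n},\qquad\delta=0 .
\]
The mean has $r_\rho\leq1$. For any other coherent risk measure satisfying Assumption \ref{ass}, Theorems \ref{thm:assess} and \ref{thm:risk} give $r_\rho(\epsilon)\to\infty$ as $\epsilon\to0$, but no rate. We now find the extreme rates for Lipschitz measures.

\subsection{Algorithm}

We use the interval summary of Andoni et al. (2020).

\begin{algorithm}[H]
\textbf{Input:} an integer $k\leq n$.

\textbf{Step 1.} Divide $[0,1]$ into $k$ equal intervals. Each is the root of a binary tree obtained by repeated halving.

\textbf{Step 2.} Round each observation to a multiple of $k^{-2}$. Assign it to the first interval on its path that holds fewer than $\lceil n/k\rceil$ observations. Each interval keeps a count and a sum.

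\textbf{Step 3.} Return the law $\widehat P$ obtained by replacing the observations of each interval by their mean.
\caption{Interval summary}
\end{algorithm}

At most $k$ intervals fill up, so at most $3k$ are used. For fixed $k$ there are thus $O(n^{6k})$ states. Averaging within an interval changes $H(y)$ only if $y$ is interior to it, which happens at most once at each depth. Hence
\begin{equation}\label{eq:tree}
\sup_y|H_{\widehat P}(y)-H_{P_n}(y)|\leq\frac1{k^2}+\sum_{i\geq0}\frac2k\cdot\frac{2^{-i}}k=\frac5{k^2}.
\end{equation}

\subsection{Main results}

\begin{thm}\label{thm:gap}
Let $\rho$ be a Lipschitz coherent risk measure other than the mean. There are $c,C>0$, depending on $\rho$, such that the following hold for all small $\epsilon$.

(i) $c\,\epsilon^{-1/3}\leq r_\rho(\epsilon)\leq C\epsilon^{-1/2}$.

(ii) If $\rho$ is spectral, then $r_\rho(\epsilon)\geq c\,\epsilon^{-1/2}$.

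(iii) The exponent $1/3$ cannot be increased. The Lipschitz coherent risk measure
\[
\rho_*(X)=\E X+\tfrac12S(X),\qquad S(X)=\inf\Bigl\{s>0:\ \E\sqrt{s^2+(X-\E X)^2}\leq2s\Bigr\},
\]
satisfies $r_{\rho_*}(\epsilon)\leq C\epsilon^{-1/3}\log^2(1/\epsilon)$.
\end{thm}

\begin{proof}
See Appendix III.
\end{proof}

The theorem shows what a fixed target is worth. The Omega ratio needs two registers at every accuracy. The smallest target at which it reaches a given level above one is an expectile. This is a Lipschitz coherent risk measure, so it needs at least order $\epsilon^{-1/3}$ registers.

\section{Conclusion}

For law-invariant measures that are continuous in the probabilities, and for data in arbitrary order, the number of registers needed for real-time assessment is the moment dimension. The only coherent risk measure of finite dimension is the mean. The coherent satisficing measures of finite dimension are built from the mean and partial moments, and the cheapest are the ratios of Example \ref{ex:kappa}.

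Two questions remain open. We do not know whether every exponent between $1/3$ and $1/2$ occurs in Theorem \ref{thm:gap}. We also do not know how slowly $r_\rho(\epsilon)$ can grow for a coherent risk measure that is not Lipschitz.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andoni, A., Burns, C., Li, Y., Mahabadi, S., and Woodruff, D. P. (2020). Streaming complexity of SVMs. arXiv:2007.03633.

Anselone, P. M. and Korevaar, J. (1964). Translation invariant subspaces of finite dimension. \emph{Proceedings of the American Mathematical Society}, 15.

Artzner, P., Delbaen, F., Eber, J.-M., and Heath, D. (1999). Coherent measures of risk. \emph{Mathematical Finance}, 9.

Bardou, O., Frikha, N., and Pag\`es, G. (2009). Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling. \emph{Monte Carlo Methods and Applications}, 15.

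Bartl, D. and Tangpi, L. (2023). Nonasymptotic convergence rates for the plug-in estimation of risk measures. \emph{Mathematics of Operations Research}, 48.

Bernardo, A. E. and Ledoit, O. (2000). Gain, loss, and asset pricing. \emph{Journal of Political Economy}, 108.

Brown, D. B. and Sim, M. (2009). Satisficing measures for analysis of risky positions. \emph{Management Science}, 55.

Cherny, A. and Madan, D. (2009). New measures for performance evaluation. \emph{Review of Financial Studies}, 22.

Ferguson, T. S. (1962). Location and scale parameters in exponential families of distributions. \emph{Annals of Mathematical Statistics}, 33.

F\"ollmer, H. and Schied, A. (2016). \emph{Stochastic Finance}, 4th edition. De Gruyter.

Frongillo, R. and Kash, I. A. (2021). Elicitation complexity of statistical properties. \emph{Biometrika}, 108.

Huang, W. (2018). Data-driven satisficing measure and ranking. arXiv:1807.00325.

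Kallaugher, J. and Price, E. (2020). Separations and equivalences between turnstile streaming and linear sketching. \emph{STOC}. arXiv:1905.02358.

Kania, T. (2026). Coherent risk from finite models. arXiv:2602.00784.

Kaplan, P. D. and Knowles, J. A. (2004). Kappa: a generalized downside risk-adjusted performance measure. \emph{Journal of Performance Measurement}, 8.

Kusuoka, S. (2001). On law invariant coherent risk measures. \emph{Advances in Mathematical Economics}, 3.

Li, Y., Nguyen, H. L., and Woodruff, D. P. (2014). Turnstile streaming algorithms might as well be linear sketches. \emph{STOC}.

Machina, M. J. (1982). ``Expected utility'' analysis without the independence axiom. \emph{Econometrica}, 50.

Mafusalov, A. and Uryasev, S. (2018). Buffered probability of exceedance: mathematical properties and optimization. \emph{SIAM Journal on Optimization}, 28.

Pasteczka, P. (2021). Online premeans and their computation complexity. \emph{Results in Mathematics}, 76.

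Preiss, D. (1990). Differentiability of Lipschitz functions on Banach spaces. \emph{Journal of Functional Analysis}, 91.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2.

Wang, Y. (2024). Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149.

Ziegel, J. F. (2016). Coherence and elicitability. \emph{Mathematical Finance}, 26.

\endgroup

\section*{Appendix I}

The first lemma and its proof are due to Wang (2024). We include the argument with the constants that we need.

\begin{alem}\label{lem:count}
Let a deterministic procedure with $W$ states read $m\geq2$ letters from $\{0,\dots,D\}$. Suppose that, for any two words with the same final state, the counts of each letter $1,\dots,D$ differ by at most $m/(8D)$. Then $W\geq\frac12(m/2D)^D$.
\end{alem}

\begin{proof}
To each state reachable at time $t$, attach the smallest box $[a,b]\subset\mathbb Z^D$ containing the count vectors of the words that reach it. Reading letter $i$ leads to a box containing $[a,b]+e_i$, where $e_0=0$. So all boxes have sides at most $m/(8D)$.

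Let $t_0=\lceil m/2\rceil$ and $G=\{x\in\mathbb Z_+^D:\|x\|_1\leq t_0\}$. For $x\in G$ and $t\geq t_0$, let $\varphi_t(x)$ be the largest $\|b-x\|_1$ over the boxes at time $t$ that contain $x$. Then $0\leq\varphi_t\leq m/8$, and reading letter $0$ shows that $\varphi_{t+1}\geq\varphi_t$. If $x$ is not the lower corner of any box at time $t$, the maximizing box contains some $x-e_i$. Reading letter $i$ then shows that $\varphi_{t+1}(x)\geq\varphi_t(x)+1$. Summing over $x$ and $t$ gives
\[
\lfloor m/2\rfloor\,(|G|-W)\leq|G|\,m/8 .
\]
Since $\lfloor m/2\rfloor\geq m/3$, we get $W\geq|G|/2\geq\frac12(m/2D)^D$.
\end{proof}

Consider either task, on the alphabet $\Sigma=A$ or $\Sigma=A^I$. Two laws on $\Sigma$ \emph{conflict} if no output is acceptable for both. They conflict \emph{strictly} if all nearby pairs conflict.

\begin{alem}\label{lem:conflict}
Let $\Pi_0,\dots,\Pi_D$ be the empirical laws of words of a common length $w$. For a probability vector $p$, write $\Pi(p)=\sum_ip_i\Pi_i$. Let $\gamma\in(0,1)$. Suppose that, whenever $\max_{1\leq i\leq D}|p_i-p_i'|\geq1/(8D)$, there is $R\in\Delta(\Sigma)$ for which
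\[
\gamma\Pi(p)+(1-\gamma)R\quad\text{and}\quad\gamma\Pi(p')+(1-\gamma)R
\]
conflict strictly. Then the task needs at least $c\,\ell^D$ states, with $c>0$ independent of $n$ and $\delta$.
\end{alem}

\begin{proof}
The pairs $(p,p')$ in question form a compact set. So finitely many laws $R_1,\dots,R_J$ suffice, and the conflicts persist under perturbations of some fixed size. We may assume that $\ell$ is large. Put
\[
m_0=\Bigl\lfloor\ell\min\Bigl\{\frac\gamma w,\frac1{2\log(D+1)}\Bigr\}\Bigr\rfloor,\qquad b=w\Bigl\lceil\frac{\gamma n}{wm_0}\Bigr\rceil,\qquad m=\Bigl\lfloor\frac{\gamma n}b\Bigr\rfloor .
\]
Since $wm_0\leq\gamma n$, we have $m_0/2-1\leq m\leq m_0$ and $|mb/n-\gamma|\leq2/m_0$.

A \emph{test sequence} begins with $m$ blocks of length $b$, each repeating one of the $D+1$ given words. It ends with one of $J$ fixed words of length $n-mb$, whose empirical laws are within $O(1/n)$ of $R_1,\dots,R_J$. There are at most $J(D+1)^m\leq Je^{\ell/2}<1/\delta$ test sequences. By the union bound, some deterministic realization of the procedure is correct on all of them.

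Suppose that two prefixes of $m$ blocks lead to the same state. Their block frequencies $p_i$ and $p_i'$ must differ by less than $1/(8D)$ for $1\leq i\leq D$. Otherwise some ending would give conflicting empirical laws and the same output. Now apply Lemma \ref{lem:count} with the blocks as letters.
\end{proof}

For $a<b$, write $T_{ab}=\max\{a,\min\{T,b\}\}$.

\begin{alem}\label{lem:sep}
Let Assumption \ref{ass} hold and let $d(T)\geq d\geq1$. There are finite sets $B=\{x_0,\dots,x_d\}\subset A\subset E$ and levels $\inf T<a<b<\sup T$ with the following property. For every $\theta>0$ and all sufficiently small $\gamma>0$, there is $\epsilon>0$ such that
\[
\max_{R\in\Delta(A)}\bigl|T_{ab}(\gamma P+(1-\gamma)R)-T_{ab}(\gamma Q+(1-\gamma)R)\bigr|>6\epsilon
\]
for all $P,Q\in\Delta(B)$ with $\|P-Q\|_\infty\geq\theta$.
\end{alem}

\begin{proof}
By Lemma \ref{lem:null}, choose $B$ so that the measures $\delta_{x_i}-\delta_{x_0}$, $1\leq i\leq d$, are independent modulo $\mathcal N$. Let $U$ be their span. Let $U(A,a,b)$ be the set of directions in $U$ along which $T_{ab}$ is constant on $\Delta(A)$. It is a linear space, by Lemma \ref{lem:null} applied to $T_{ab}$ on $A$. These spaces decrease as $A$ and $(a,b)$ grow, and their intersection is $U\cap\mathcal N=\{0\}$. As $U$ is finite dimensional, one of them is $\{0\}$. Fix that choice of $A$, $a$ and $b$.

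Suppose that the claim fails along a sequence $\gamma_k\to0$. By compactness there are admissible $P_k,Q_k$ for which the maximum is zero. We may assume that $v_k=P_k-Q_k\to v\in U\setminus\{0\}$. Any $Z\in\Delta(A)$ whose coordinates are all at least $\gamma_k$ has the form $\gamma_kQ_k+(1-\gamma_k)R$. Hence
\[
T_{ab}(Z+\gamma_kv_k)=T_{ab}(Z).
\]
Let $t>0$, and let $Z$ and $Z+tv$ be interior to $\Delta(A)$. For large $k$ the identity can be applied $\lfloor t/\gamma_k\rfloor$ times in succession. Letting $k\to\infty$ gives $T_{ab}(Z+tv)=T_{ab}(Z)$. By continuity this extends to the boundary, so $v\in U(A,a,b)$. This is a contradiction.
\end{proof}

\noindent\textsc{Proof of Theorem \ref{thm:assess}}(ii): Apply Lemma \ref{lem:sep} with $\theta=1/(8d)$. Laws whose values differ by more than $2\epsilon$ conflict strictly. So Lemma \ref{lem:conflict} applies with $D=d$ and $\Pi_i=\delta_{x_i}$.\qed

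\medskip
\noindent\textsc{Proof of Theorem \ref{thm:rank}}(ii) and (iii): Let $I'=I-1$ in (ii) and $I'=I$ in (iii). Put $D=I'd$ and apply Lemma \ref{lem:sep} with $\theta=1/(8D)$. As letter $0$ take $(x_0,\dots,x_0)\in A^I$. The other $D$ letters are obtained from it by changing one coordinate $i\leq I'$ to one of $x_1,\dots,x_d$.

Let $p,p'$ be as in Lemma \ref{lem:conflict}, and let $P^i,Q^i$ be the marginals of $\Pi(p),\Pi(p')$. Then $\|P^i-Q^i\|_\infty\geq\theta$ for some $i\leq I'$. So there are $R^i\in\Delta(A)$ and a level $y\in(a,b)$ such that
\[
T(\gamma P^i+(1-\gamma)R^i)\quad\text{and}\quad T(\gamma Q^i+(1-\gamma)R^i)
\]
lie on opposite sides of $y$, at distance more than $3\epsilon$. It is enough to find $j\neq i$ and a law $R^j$, on a finite set independent of $p$ and $p'$, such that
\begin{equation}\label{eq:ref}
|T(\gamma P+(1-\gamma)R^j)-y|\leq\epsilon\qquad\text{for }P=P^j\text{ and }P=Q^j .
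\end{equation}
Indeed, we then add that set to $A$. Any $R$ with marginals $R^i$ and $R^j$ forces opposite orders of $i$ and $j$, with gaps above $2\epsilon$, and Lemma \ref{lem:conflict} applies.

Fix laws $R_0,R_1$ with $T(R_0)<a$ and $T(R_1)>b$, and put $R_\lambda=(1-\lambda)R_0+\lambda R_1$.

For (ii), take $j=I$, so that $P^j=Q^j=\delta_{x_0}$. If $\gamma$ was chosen small enough, the continuous function $\lambda\mapsto T(\gamma\delta_{x_0}+(1-\gamma)R_\lambda)$ takes every value in $(a,b)$. This gives (\ref{eq:ref}).

For (iii), take any $j\neq i$. Its prefix now varies too, and we make it negligible by continuing at a much larger scale. By Lemma \ref{lem:shape}, whose proof does not use this theorem, $f$ extends continuously to $0$. After a small perturbation we may assume that $\int f\,dR_0$ and $\int f\,dR_1$ lie in $\operatorname{int}K$. Since $f(0)$ is in the closure of $K$, the points
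\[
u_\lambda=\gamma f(0)+(1-\gamma)\int f\,dR_\lambda,\qquad0\leq\lambda\leq1,
\]
form a compact segment in $\operatorname{int}K$. If $\gamma$ was chosen small enough, $F(u_\lambda)$ takes every value in $(a,b)$. Let $R_\lambda^{(s)}$ be the image of $R_\lambda$ under $x\mapsto sx$. By scale invariance,
\[
T\bigl(\gamma P+(1-\gamma)R_\lambda^{(s)}\bigr)=F\Bigl(\gamma\int f(x/s)\,dP+(1-\gamma)\int f\,dR_\lambda\Bigr)\longrightarrow F(u_\lambda)
\]
as $s\to\infty$, uniformly in $P\in\Delta(B)$ and $\lambda$. One large $s$ therefore gives (\ref{eq:ref}) for all $y$.\qed

\section*{Appendix II}

\noindent\textsc{Proof of Lemma \ref{lem:shape}}: In the satisficing case replace $T$ by $1-T$. Then in both cases $T$ is nondecreasing and quasi-convex on random variables. Call $v\in\mathcal M$ \emph{elementary} if, for some $x<y$ in $E$,
\[
v=\delta_y-\delta_x\qquad\text{or}\qquad v=\lambda\delta_x+(1-\lambda)\delta_y-\delta_z,
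\]
where $\lambda\in(0,1)$ is rational and $z=\lambda x+(1-\lambda)y\in E$. For such $v$ and $t\geq0$,
\begin{equation}\label{eq:spread}
T(P+tv)\geq T(P)\qquad\text{whenever $P$ and $P+tv$ are laws.}
\end{equation}
For the first kind this is monotonicity. For the second, write $\lambda=k/N$ and let $X$ have law $P$. Split an event of probability $t$ on which $X=z$ into $N$ equal parts. Replace $z$ by $x$ on $k$ of the parts and by $y$ on the others. The $N$ cyclic shifts of this assignment all have law $P+tv$, and their average is $X$. Quasi-convexity gives (\ref{eq:spread}).

Let $\mathcal C\subset\R^d$ be the set of directions along which $F$ is nondecreasing on $\operatorname{int}K$. It is a closed convex cone, by continuity and by taking small alternating steps. Every $u\in\operatorname{int}K$ equals $\int f\,dP$ for a law $P$ that charges any prescribed point of $E$. So for elementary $v$, (\ref{eq:spread}) gives $F(u+t\int f\,dv)\geq F(u)$ for all small $t\geq0$. As $F$ is continuous, it follows that $\int f\,dv\in\mathcal C$.

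The cone $\mathcal C$ contains no line. Indeed, suppose that $F$ is constant along $\int f\,dv$ on $\operatorname{int}K$, for some $v\in\mathcal M$. Given laws $P$ and $P+tv$, mix both with a small weight of a law whose integral of $f$ lies in $\operatorname{int}K$. Letting the weight tend to zero gives $T(P+tv)=T(P)$. Thus $v\in\mathcal N$ and $\int f\,dv=0$.

The dual cone of $\mathcal C$ therefore spans $\R^d$. For $\xi$ in the dual cone, $g=\langle\xi,f\rangle$ is nondecreasing and satisfies the convexity inequality for rational weights. For an arbitrary $z\in(x,y)\cap E$, take rational combinations $z'\in E$ of $x$ and $y$ decreasing to $z$, and use $g(z)\leq g(z')$. This gives the inequality for all weights. So $g$ has nondecreasing difference quotients on $E$, and it extends to a nondecreasing convex function on $\R$.\qed

\medskip
An \emph{exponential polynomial} is a finite sum of terms $c\,s^je^{zs}$. We use the classical fact that a finite-dimensional translation-invariant space of continuous functions on $\R$ consists of exponential polynomials (Anselone and Korevaar 1964). The same fact underlies the description of exponential families of location or scale type (Ferguson 1962).

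\begin{alem}\label{lem:exp}
If an exponential polynomial $h$ has a finite limit $c$ at $-\infty$, then all exponents of $h-c$ have positive real part. If $h$ has finite limits at both ends of the line, it is constant.
\end{alem}

\begin{proof}
Every element of the complex span of the translates of $h-c$ tends to $0$ at $-\infty$. This span is finite dimensional, hence closed under differentiation, so it contains $e^{zs}$ for each exponent $z$ of $h-c$. Thus $\operatorname{Re}z>0$. In the same way, a finite limit at $+\infty$ forces $\operatorname{Re}z<0$ for every nonzero exponent.
\end{proof}

\noindent\textsc{Proof of Theorem \ref{thm:sat}}: (i) Sufficiency is immediate. For necessity, let $g\in V$ be nondecreasing and convex. Since $V$ is dilation invariant, $s\mapsto g(e^s)$ and $s\mapsto g(-e^s)$ are exponential polynomials. So are $g'(e^s)$ and $g'(-e^s)$.

The derivative $g'$ is nonnegative and nondecreasing. Hence $g'(-e^s)$ has finite limits at both ends and is constant, while $g'(e^s)$ has a finite limit at $-\infty$. Lemma \ref{lem:exp} and integration give
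\begin{equation}\label{eq:form}
g(x)=g(0)+ax+bx_++\mathbf 1_{\{x>0\}}\sum_{\operatorname{Re}z>1,\ j}c_{z,j}\,x^z(\log x)^j,\qquad a,b\geq0,
\end{equation}
with finitely many terms. By Lemma \ref{lem:shape} such functions span $V$, which proves (i).

(ii) Suppose that $d=d(\mu)<\infty$. The space $V_0=\{g\in V:g(0)=0\}$ has dimension $d$. For $g\in V_0$ written as in (\ref{eq:form}), with $a$ and $b$ now of any sign, $g(sx)/s\to ax+bx_+$ as $s\downarrow0$. This limit lies in $V_0$. Hence $V_0=V_1\oplus V_2$, where $V_1\subset\operatorname{span}\{x,x_+\}$ and $V_2$ consists of the elements with $a=b=0$. Both summands are dilation invariant.

Some nondecreasing convex $g\in V$ has $a>0$. Otherwise $\mu((1-t)\delta_{-y}+t\delta_1)$ would not depend on $y>0$. For rational $t\in(0,1)$ and small $y$, this law has positive mean $z$. By (\ref{eq:spread}) its index is at most $\mu(\delta_z)=0$. Setting $y=1$ and letting $t\to0$ then contradicts $\mu(\delta_{-1})=1$ and Assumption \ref{ass}. Thus $V_1$ contains $x+bx_+$ for some $b\geq0$.

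If $d=1$, then $\mu$ is a function of $\E[X+bX_+]$. By scale invariance it depends only on the sign, so it takes at most three values. This is impossible, as $\mu$ passes continuously from $1$ to $0$ on $\Delta(\{-1,1\})$. So $d\geq2$.

If $d=2$, there are two cases. Either $V_1=\operatorname{span}\{x,x_+\}$, and we put $q=1$. Or $V_2$ is one dimensional, and dilation invariance shows that it is spanned by $x_+^q$ for a real $q>1$. In both cases $\mu$ is a function of the pair $(\E[X+bX_+],\|X_+\|_q)$. Scaling $X$ scales this pair, and $\mu=1$ when $X_+=0$. Hence $\mu$ is a function of $\kappa_{b,q}$.

This function is nondecreasing. If $X$ has a negative outcome, lowering that outcome raises $\kappa_{b,q}$ to any larger finite value and does not lower $\mu$. If $X$ has no negative outcome, then $\mu(X)=0$. Conversely, a function of $\kappa_{b,q}$ has dimension at most two.\qed

\medskip
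\noindent\textsc{Proof of Theorem \ref{thm:risk}}: Sufficiency is immediate in both parts. Let $d(\rho)<\infty$, and let $g\in V$ be nondecreasing and convex. By translation invariance $g$ is an exponential polynomial, and $g'$ has a finite limit at $-\infty$. By Lemma \ref{lem:exp}, $g$ is an affine function plus terms $c\,x^je^{zx}$ with $\operatorname{Re}z>0$. With Lemma \ref{lem:shape} this proves (i).

If $\rho$ is coherent, $V$ is also dilation invariant. The argument for (\ref{eq:form}) shows that $g$ is affine on $(-\infty,0)$. Being analytic, it is affine on $\R$. So $\rho(X)=\rho(\E X)=\E X$.\qed

\section*{Appendix III}

\noindent\textsc{Proof of Theorem \ref{thm:gap}}: The upper bound in (i) follows from (\ref{eq:stoploss}) and (\ref{eq:tree}) with $k=\lceil(5L/\epsilon)^{1/2}\rceil$. We prove the rest in four steps.

\medskip
\emph{Step 1: a probe.} We look for a law near which almost all the mass of the optimal $\nu$ in (\ref{eq:spec}) stays away from $0$ and $1$. We do so by nearly maximizing the oscillation of a gradient, a device familiar from differentiability theory (Preiss 1990). Put
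\[
\Theta=\sup_{\zeta\in\mathcal Z}(\operatorname{ess\,sup}\zeta-\operatorname{ess\,inf}\zeta).
\]
Then $0<\Theta\leq L$, because $\rho$ is not the mean.

Let $\mathcal Z_N\subset\R^N$ consist of the vectors $\bar\zeta$ of averages of $\zeta\in\mathcal Z$ over the $N$ equal cells of $(0,1)$. It is compact, convex and permutation invariant. By martingale convergence, for some $N$ it has an element with oscillation above $0.99\,\Theta$. Oscillation is convex and continuous, and by Straszewicz's theorem $\mathcal Z_N$ is the closed convex hull of its exposed points. So some exposed point $z$ has oscillation above $0.99\,\Theta$.

Let $x\in[-1,1]^N$ expose $z$. After a permutation $x$ is nonincreasing. Then so is $z$, since it is the unique maximizer of $\langle x,\cdot\rangle$. Let $X_0$ be the step function with values $x_1,\dots,x_N$.

If $\|Y-X_0\|_1\leq\theta$ and $\zeta\in\mathcal Z$ is optimal for $Y$, then $\E[\zeta X_0]\geq\rho(X_0)-2L\theta$. By compactness and uniqueness of $z$, we can fix $\theta\in(0,0.01/N]$ so small that this implies $\bar\zeta_1-\bar\zeta_N\geq0.98\,\Theta$. If moreover $\zeta$ is nonincreasing and $0<\gamma\leq\theta$, then
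\[
\bar\zeta_1\leq\zeta(\gamma+)+N\gamma\Theta,\qquad\bar\zeta_N\geq\zeta((1-\gamma)-)-N\gamma\Theta .
\]
Hence $\nu=-d\zeta$ satisfies
\begin{equation}\label{eq:mass}
\nu((\gamma,1-\gamma))\geq0.96\,\Theta,\qquad\nu((0,1))\leq\Theta .
\end{equation}

\emph{Step 2: the lower bound in (i).} Let $D\geq1$ and $h=1/(4D)$. In Lemma \ref{lem:conflict}, use the words $(\frac12-ih,\frac12+ih)$ for $0\leq i\leq D$. Let $P=\Pi(p)$ and $Q=\Pi(p')$ be as in that lemma, and put $G=H_P-H_Q$ and $M=\max|G|$.

Both laws have mean $1/2$, so $G$ vanishes outside $[1/4,3/4]$. It is linear between grid points, and at one of them its slope jumps by at least $1/(16D)=h/4$ in absolute value. The second difference there has absolute value at least $h^2/4$, so $M\geq h^2/16$. Exchanging $P$ and $Q$ if necessary, choose a grid point $y$ with $G(y)=M$. Put $s=h/4$. Since $G$ is $(2M/h)$-Lipschitz, $G\geq M/2$ on $[y-s,y+s]$.

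Let $R$ be the law of $y+sX_0$, let $\gamma=\theta s$, and put
\[
Z=\gamma P+(1-\gamma)R,\qquad Z'=\gamma Q+(1-\gamma)R .
\]
As $p$ and $p'$ vary, all these laws are supported in one finite subset of $[0,1]$. The Wasserstein distance $\|q_{Z'}-q_R\|_1$ is at most $\gamma$. So $Y=(q_{Z'}-y)/s$ satisfies $\|Y-X_0\|_1\leq\theta$. A nonincreasing $\zeta$ that is optimal for $Z'$ is optimal for $Y$, and thus satisfies (\ref{eq:mass}).

By (\ref{eq:RU}), $\Lambda_Z(\alpha)-\Lambda_{Z'}(\alpha)\geq\gamma G(q_Z(\alpha))$. For $\gamma<\alpha<1-\gamma$ we have $q_Z(\alpha)\in[y-s,y+s]$. As $Z$ and $Z'$ have the same mean, (\ref{eq:spec}) gives
\begin{equation}\label{eq:diff}
\rho(Z)-\rho(Z')\geq\gamma\int G(q_Z(\alpha))\,\nu(d\alpha)\geq\gamma\Theta M\,(0.48-0.04).
\end{equation}
The right side is at least $c'D^{-3}$, with $c'>0$ depending only on $\rho$. If $2\epsilon<c'D^{-3}$, the two laws conflict strictly, and Lemma \ref{lem:conflict} gives $r_\rho(\epsilon)\geq D$.

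\medskip
\emph{Step 3: spectral measures.} Here $\nu$ is fixed. Let $\Theta=\nu((0,1))>0$ and choose a constant $\gamma$ for which (\ref{eq:mass}) holds. With $R=\delta_y$, inequality (\ref{eq:diff}) remains valid, and its right side is now at least $c'D^{-2}$. This proves (ii).

\medskip
\emph{Step 4: the measure $\rho_*$.} The functional $S(X)$ is the Luxemburg norm of $X-\E X$ for the convex function $\sqrt{1+t^2}-1$. From $|t|\leq\sqrt{1+t^2}\leq1+|t|$ we get
\[
\tfrac12\E|X-\E X|\leq S(X)\leq\E|X-\E X|\leq2\E|X| .
\]
So $\rho_*$ is sublinear, cash additive, Lipschitz and different from the mean. It is monotone because $\rho_*(X)\leq0$ when $X\leq0$.

Fix $k\geq2$ and let $n$ be large. Round all observations to multiples of $k^{-3}$, which changes $\rho_*$ by $O(k^{-3})$. Let $P_n$ now denote the rounded empirical law. Record its mean $m$, and the mean $m_1$ of the first $n_1=\lceil n/k\rceil$ observations. Run Algorithm 2 on these first $n_1$ observations.

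For the remaining observations, partition $[0,1]$ as follows. The central cell is $|x-m_1|\leq k^{-3}$. On either side of it, the distances from the successive endpoints to $m_1$ grow by the factor $1+1/(12k)$. This gives $O(k\log k)$ cells. In each cell keep the power sums of degrees $0,\dots,p$, where $p=\lceil\log_4k^3\rceil$. For fixed $k$ each sum takes $O(n)$ values, so we use $O(k\log^2k)$ registers in all.

Put $\psi_s(x)=\sqrt{s^2+(x-m)^2}$ and $\Psi(s)=\int\psi_s\,dP_n-2s$. The slopes of $\Psi$ lie in $[-2,-1]$, and its root is $S(P_n)\leq1$. The first $n_1$ observations alone show that
\[
S(P_n)\geq\tfrac12\int|x-m|\,dP_n\geq s_0:=\frac{|m-m_1|}{2k}.
\]
It therefore suffices to recover $\int\psi_s\,dP_n$ within $O(k^{-3})$, uniformly for $s\in[s_0,1]$.

On $[0,1]$, the convex 1-Lipschitz function $\psi_s$ is a constant plus a signed mixture of functions $(x-y)_+$ of total variation at most $3$. By (\ref{eq:tree}), the first $n_1$ observations contribute an error of at most $15n_1/(nk^2)=O(k^{-3})$. The count of the central cell determines its contribution within $k^{-3}$.

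For $s\geq s_0$ and every $x$, we have
\[
|x-m_1|\leq|x-m|+2ks\leq3k\,\psi_s(x).
\]
Hence a noncentral cell containing $x$ has length at most $\psi_s(x)/4$. The singularities $m\pm is$ of $\psi_s$ are at distance $\psi_s(x)$ from $x$. On the open complex disc of that radius about $x$, the function $\psi_s$ extends analytically and is bounded by $2\psi_s(x)<3$. By Cauchy's estimates, its Taylor polynomial of degree $p$ at $x$ has error at most $4^{-p}\leq k^{-3}$ on the cell. The stored power sums give the integral of this polynomial.

Thus $O(k\log^2k)$ registers give accuracy $O(k^{-3})$, which proves (iii).\qed

\end{document}
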